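\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\HN}{\mathcal H^{N-1}}
\newcommand{\dd}{\mathsf d}
\newcommand{\mm}{\mathfrak m}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\de}{\mathrm d}

\begin{document}

\title[Size effects in the optimal design of fractured media]{Size Effects in the Optimal Design of Fractured Media with Isotropic Surface Energies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the optimal design of a two-component fractured body under an affine boundary deformation. We determine how the least energy depends on the weight $\e$ of the perimeter or, equivalently, on the size of the body. The surface energies are isotropic and linear in the opening, and the bulk energy of the main component is uniformly convex with quadratic growth. The cheapest cracks either follow the interface between two elastically identical components or require a second component of higher bulk energy.

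If the optimal disarrangement tensor is neither zero nor injective, the least energy exceeds its limit by a term of order $\e^{2/3}$ or, in a threshold case, $\e^{4/5}$. If it is injective and the boundary is connected and analytic, there is a dichotomy. Either the body is an ellipsoid whose shape is fixed by the strain, and the excess is of order $\e$, or the excess is asymptotic to $\e\log|\log\e|$ times an explicit multiple of the area of the boundary. In the latter case we also find the asymptotic distribution of the interfaces of all nearly optimal designs.
\end{abstract}

\maketitle

\section{Introduction}

Since the work of Kohn and Strang \cite{KS} it has been understood that the best arrangement of two materials often fails to exist, because finer and finer mixtures perform better. Charging for the area of the interface, as Ambrosio and Buttazzo did in \cite{AB}, prevents this. It also introduces a length into the problem, so that the optimal design and its energy per unit volume depend on the size of the body.

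Matias, Morandotti, and Zappale \cite{MMZ} formulated such a problem for components that can crack and slip (see also \cite{CZ}). They used the structured deformations of Del Piero and Owen \cite{DO}, with the energetics of Choksi and Fonseca \cite{CF}. In this theory a macroscopic strain $M$ splits into an elastic part $G$ and a \emph{disarrangement tensor} $M-G$, which is produced by microcracks. The main result of \cite{MMZ} represents the relaxed energy by cell formulas. Relaxed densities for structured deformations have since been studied in, among others, \cite{S,EKM,DF}.

One motivation given in \cite{MMZ} is the design of small crystalline parts, where size matters. The cell formula for the bulk density, however, involves neither the perimeter nor more than one component. It does not tell us what a body of given size gains from a good design, or what that design looks like. We answer these questions, asymptotically for large bodies, when the surface energies are isotropic.

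\smallskip

Let $\Omega\subset\R^N$ be the body, $\chi$ the characteristic function of the main component, and $u$ the deformation. The isotropic case of the energy in \cite{MMZ} is
\begin{equation}\label{energy}
\begin{split}
F_\e(\chi,u):={}&\int_\Omega\big((1-\chi)W^0(\nabla u)+\chi W^1(\nabla u)\big)\,\de x\\
&+\int_{S(u)}k_\chi\,|[u]|\,\de\HN+\e\,|D\chi|(\R^N).
\end{split}
\end{equation}
Here $k_\chi$ equals $k_0$ and $k_1$ inside the two components and $k_2$ on their interface. We prescribe the macroscopic strain by requiring $u=Mx$ and $\chi=1$ outside $\Omega$. Taking $\e=1/L$ amounts to considering the body $L\Omega$ with unit weight on the perimeter.

We assume that $W^1$ is uniformly convex with quadratic growth, and that the cheapest cracks are available only at the price of some perimeter. We treat two such situations: a weak interface between elastically identical components ($\mm=1$), and a weakening component of higher bulk energy ($\mm=2$). As $\e\to0$, the least energy tends to that of a homogeneous structured deformation with a certain disarrangement tensor $A$. Let $e_\e$ be the difference between the two.

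Our main result (Theorem \ref{thm:main}) concerns the case $\operatorname{rank}A=N$, in which the body is pulled apart in all directions. If $\partial\Omega$ is connected and of class $C^2$, and an explicit exceptional subset of $\partial\Omega$ is negligible, then
\begin{equation}\label{law}
e_\e=\Big(\frac{\mm}{\log2}\,\HN(\partial\Omega)+o(1)\Big)\,\e\log|\log\e|.
\end{equation}
The coefficient does not depend on the strain, on the elastic moduli, or on the values of the constants $k_i$. Among bodies with connected analytic boundary, the only exceptions to \eqref{law} are the ellipsoids of one shape, determined by $A$, for which $e_\e$ is of order $\e$.

Under the hypotheses of \eqref{law} we also locate the interfaces of every nearly optimal design (Theorem \ref{thm:structure}). Their area is spread uniformly along $\partial\Omega$, and uniformly in the \emph{double} logarithm of the distance from $\partial\Omega$. The remaining strains are treated in Theorem \ref{thm:power}: if $0<\operatorname{rank}A<N$, then in every Lipschitz body $e_\e$ is of order $\e^{2/3}$ or, in a threshold case, $\e^{4/5}$.

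The mechanism behind \eqref{law} is the following. When $A$ is injective, a crack wastes no energy precisely if it opens along its normal. Up to a linear map, good deformations are therefore close to gradients of piecewise affine convex functions. The grain structure has to become finer near $\partial\Omega$. A grain that comes within distance $t$ of the boundary can be about $\sqrt t$ wide there, and no wider. Hence one layer of flat grains can bridge the depths between $\sqrt t$ and $t$, and about $\log|\log\e|/\log2$ layers are needed. Each of them costs $\mm$ copies of $\partial\Omega$.

\smallskip

Scaling laws for microstructures that refine at a boundary go back to Kohn and M\"uller \cite{KM}. Their exponent $2/3$ also appears in single-crystal plasticity \cite{CO}, in compliance minimization with perimeter penalization \cite{KW}, and in planar urban planning \cite{BW}. The last problem corresponds to the planar scalar case of \eqref{energy} without elasticity. The exponent $4/5$ was found by Chan and Conti \cite{CC} for shape-memory alloys. Our proof of Theorem \ref{thm:power} adapts ideas from \cite{KM,CO,CC}. For the influence of the domain on scaling laws in martensites, including logarithmic corrections, see \cite{GRTZ,CM}. We are not aware of an earlier law of the form \eqref{law}.

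\smallskip

Section \ref{sec:prel} collects notation and known facts. Section \ref{sec:statement} contains the hypotheses and the theorems, and Section \ref{sec:aux} the auxiliary lemmas. In Section \ref{sec:proof} we prove the lower bounds and then the upper bounds.

\section{Preliminaries}\label{sec:prel}

\subsection{Notation}
Throughout, $N\ge2$, $d\ge1$, and $\Omega\subset\R^N$ is a bounded Lipschitz domain. Moreover:
\begin{itemize}
\item[-] $|E|$ is the Lebesgue measure of a set $E$, and $\HN$ is the Hausdorff measure;
\item[-] $|\xi|_*$ is the sum of the singular values of $\xi\in\R^{d\times N}$;
\item[-] $\dd(x):=\operatorname{dist}(x,\R^N\setminus\Omega)$, so that $|\{0<\dd<h\}|\le Ch$ for all $h>0$;
\item[-] $c$ and $C$ are positive constants that may change from line to line. They may depend on $\Omega$, $M$, and the material, but not on $\e$ or on the design.
\end{itemize}
If $\partial\Omega$ is of class $C^2$, we denote its inner unit normal by $n$. For small $|t|$ the map $(x,t)\mapsto x+tn(x)$ is a $C^1$ diffeomorphism onto a neighbourhood of $\partial\Omega$, and we write $\pi(x+tn(x)):=x$. We have
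\begin{equation}\label{C2}
|n(x)-n(z)|\le C|x-z|,\qquad |n(z)\cdot(x-z)|\le C|x-z|^2\qquad(x,z\in\partial\Omega).
\end{equation}

\subsection{BV functions}
We follow \cite{AFP}. For $u\in SBV$ we write
\[
Du=\nabla u\,\mathcal L^N+[u]\otimes\nu\,\HN\llcorner S(u).
\]
If $\chi\in BV$ takes values in $\{0,1\}$, then $\{\chi=i\}$ denotes the set where its approximate limit is $i$.

We use the slicing theorems \cite[Theorems 3.103 and 3.108]{AFP}. For almost every line $L$ parallel to $e_j$, the precise representative of $u\in SBV$ restricts to an $SBV$ function $u|_L$. This function jumps at the points of $S(u)\cap L$ and is continuous elsewhere. For every Borel set $E$,
\begin{equation}\label{slicing}
\int|D(u|_L)|(E\cap L)\,\de L=|D_ju|(E).
\end{equation}
In particular, $\|u\|_{L^1}\le C|D_ju|(\R^N)$ if $u$ is supported in a fixed ball. Since $C^1$ diffeomorphisms preserve $SBV$, jump sets, and approximate limits, we may also slice in curvilinear coordinates, at the cost of constant factors.

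\begin{lemma}\label{lem:max}
Let $\varphi$ be, locally, the maximum of finitely many $C^2$ functions $f_i$. Then $\nabla\varphi\in SBV_{\rm loc}$ and $[\nabla\varphi]=|[\nabla\varphi]|\,\nu$ on $S(\nabla\varphi)$.
\end{lemma}

\begin{proof}
The function $\varphi$ is locally semiconvex. Hence $\nabla\varphi\in BV_{\rm loc}$, and the singular part of $D\nabla\varphi$ is symmetric and positive semidefinite. This gives the form of the jumps. Wherever $\nabla\varphi$ has an approximate limit, this limit equals some $\nabla f_i$. The Cantor part of $D(\nabla\varphi-\nabla f_i)$ vanishes on the zero set of $\nabla\varphi-\nabla f_i$ by \cite[Proposition 3.92]{AFP}. So $D\nabla\varphi$ has no Cantor part.
\end{proof}

\section{Statement of the problem and main results}\label{sec:statement}

Fix $M\in\R^{d\times N}$. Let $\cA$ be the set of pairs
\[
(\chi,u)\in BV_{\rm loc}(\R^N;\{0,1\})\times SBV_{\rm loc}(\R^N;\R^d)
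\]
with $\chi=1$ and $u=Mx$ a.e.\ outside $\Omega$. Define $F_\e$ on $\cA$ by \eqref{energy}, where $k_\chi=k_i$ on $\{\chi=i\}$ and $k_\chi=k_2$ on $S(\chi)$. Jumps on $\partial\Omega$ are counted. We assume:
\begin{itemize}
\item[($H_1$)] $W:=W^1\colon\R^{d\times N}\to[0,+\infty[$ is of class $C^1$ and, for all $\xi,\xi'$,
\[
c|\xi-\xi'|^2\le W(\xi)-W(\xi')-DW(\xi'):(\xi-\xi')\le C|\xi-\xi'|^2;
\]
\item[($H_2$)] $k_0,k_1,k_2>0$, and one of the following holds:
\begin{itemize}
\item[(a)] $W^0=W$ and $\alpha:=k_2<\min\{k_0,k_1\}$. In this case we set $\mm:=1$.
\item[(b)] $W^0$ is continuous, $W+c\le W^0\le C(1+|\cdot|^2)$, and $\alpha:=\min\{k_0,k_2\}<k_1$. In this case we set $\mm:=2$.
\end{itemize}
\end{itemize}
Case (a) describes weak grain boundaries. Case (b) includes a weak component that has a price per unit volume.

Consider the infimal convolution
\begin{equation}\label{H}
H(M):=\min_{G\in\R^{d\times N}}\big\{W(G)+\alpha|M-G|_*\big\},
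\end{equation}
familiar from the relaxation of energies without perimeter \cite{BC,S}. Let $G$ be its unique minimizer, and set
\[
A:=M-G,\qquad\sigma:=DW(G),\qquad r:=\operatorname{rank}A,\qquad s:=\dim\ker(\sigma^T\sigma-\alpha^2I).
\]
Thus $s$ counts the principal directions in which the stress $\sigma$ reaches the yield value $\alpha$. We shall see that $r\le s$. If $W(\xi)=|\xi|^2/2$, then $r$ is the number of singular values of $M$ that exceed $\alpha$, and $s$ is the number of those that are at least $\alpha$. We study the \emph{excess energy}
\[
E_\e(\chi,u):=F_\e(\chi,u)-|\Omega|H(M),\qquad e_\e:=\inf_{\cA}E_\e.
\]

If $r=N$, the matrix $\hat A:=(A^TA)^{1/2}$ is positive definite. We call the sets
\[
\{x:(x-p)\cdot\hat A(x-p)<R^2\},\qquad p\in\R^N,\ R>0,
\]
\emph{$A$-ellipsoids}. For $\partial\Omega$ of class $C^2$, let $\Sigma$ be the set of points $x\in\partial\Omega$ with the following property: some $A$-ellipsoid contained in $\Omega$ touches $\partial\Omega$ at $x$ and has the same second fundamental form as $\partial\Omega$ there. The set $\Sigma$ is closed.

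\begin{theorem}\label{thm:main}
Assume $(H_1)$ and $(H_2)$. Let $r=N$, and let $\partial\Omega$ be connected and of class $C^2$.
\begin{itemize}
\item[(i)] We have
\begin{align*}
\frac{\mm}{\log2}\HN(\partial\Omega\setminus\Sigma)&\le\liminf_{\e\to0}\frac{e_\e}{\e\log|\log\e|}\\
&\le\limsup_{\e\to0}\frac{e_\e}{\e\log|\log\e|}\le\frac{\mm}{\log2}\HN(\partial\Omega).
\end{align*}
In particular, \eqref{law} holds if $\HN(\Sigma)=0$.
\item[(ii)] If $\Omega$ is an $A$-ellipsoid, then $e_\e/\e\to\mm\,\HN(\partial\Omega)$.
\item[(iii)] If $\partial\Omega$ is real analytic and $\Omega$ is not an $A$-ellipsoid, then $\HN(\Sigma)=0$, so that \eqref{law} holds.
\end{itemize}
\end{theorem}

To describe the designs, we define, for a Borel set $U\subset\partial\Omega$ and $0<a<b<1$,
\[
\Lambda_\e(U;a,b):=\big\{x+tn(x):\ x\in U,\ \exp(-|\log\e|^b)<t<\exp(-|\log\e|^a)\big\}.
\]

\begin{theorem}\label{thm:structure}
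Under the hypotheses of Theorem \ref{thm:main}, suppose that $\HN(\Sigma)=0$. Let $(\chi_\e,u_\e)\in\cA$ satisfy $E_\e(\chi_\e,u_\e)/e_\e\to1$. Then, for all $U$, $a$, $b$ as above,
\[
\lim_{\e\to0}\frac{|D\chi_\e|(\Lambda_\e(U;a,b))}{\log|\log\e|}=\frac{\mm}{\log2}\,(b-a)\,\HN(U).
\]
\end{theorem}

\begin{theorem}\label{thm:power}
Assume $(H_1)$ and $(H_2)$, and let $\Omega$ be a bounded Lipschitz domain. For all sufficiently small $\e$ we have $0\le e_\e\le C\e^{2/3}$. Moreover:
\begin{itemize}
\item[(i)] if $r=0$, then $e_\e=0$;
\item[(ii)] if $r\ge1$ and $s<N$, then $c\e^{2/3}\le e_\e\le C\e^{2/3}$;
\item[(iii)] if $1\le r<s=N$, then $c\e^{4/5}\le e_\e\le C\e^{4/5}$.
\end{itemize}
\end{theorem}

\begin{remark}
We add three comments.
\begin{itemize}
\item Rescaling $u$ to $Lu(\cdot/L)$ shows that the infimum of $F_1$ for the body $L\Omega$ is $L^N(|\Omega|H(M)+e_{1/L})$. In the four regimes above, the correction to the energy per unit volume is therefore of order $L^{-2/3}$, $L^{-4/5}$, $L^{-1}\log\log L$, and $L^{-1}$.
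\item If $F_0$ has a minimizer in $\cA$, then $e_\e\le C\e$. So the problem without penalization has no solution of finite perimeter if $1\le r<N$. The same holds in the setting of Theorem \ref{thm:main} if $\HN(\partial\Omega\setminus\Sigma)>0$.
\item A thin film of component $0$ can accompany a crack inside component $1$. The surface density of \cite{MMZ} therefore satisfies $\gamma(1,1,\lambda,0,\nu)\le2+\alpha|\lambda|$. For large $|\lambda|$ this is less than the one-component density $k_1|\lambda|$, with which it is identified in the remark following the main theorem of \cite{MMZ}.
\end{itemize}
\end{remark}

\section{Auxiliary results}\label{sec:aux}

Optimality in \eqref{H} means that $|\sigma\nu|\le\alpha|\nu|$ for all $\nu$ and that $\sigma:A=\alpha|A|_*$. Let $A=\sum_{j\le r}a_j\lambda_j\otimes\nu_j$, with $a_j>0$, be a singular value decomposition. The two conditions force $\sigma\nu_j=\alpha\lambda_j$, so $r\le s$. After orthogonal changes of coordinates in $\R^N$ and $\R^d$, we may and do assume that
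\begin{equation}\label{normal}
A=\sum_{j\le r}a_j\,e_j\otimes e_j,\qquad\sigma e_j=\alpha e_j\ \ (j\le s),\qquad\alpha^2|\nu|^2-|\sigma\nu|^2\ge c\sum_{j>s}\nu_j^2.
\end{equation}

For $(\chi,u)\in\cA$ we always write $w:=u-Gx$, so that $w=Ax$ outside $\Omega$. If $s=N$, then $d\ge N$, and we set $v:=(w_1,\dots,w_N)$. Since $Du(\overline\Omega)=|\Omega|M$ and $H(M)=W(G)+\sigma:(M-G)$, we have
\begin{equation}\label{excess}
\begin{split}
E_\e(\chi,u)={}&\int_\Omega\big(W^\chi(G+\nabla w)-W(G)-\sigma:\nabla w\big)\,\de x\\
&+\int_{S(w)}\big(k_\chi|[w]|-[w]\cdot\sigma\nu\big)\,\de\HN+\e|D\chi|(\R^N).
\end{split}
\end{equation}
All three terms are nonnegative.

Let $K_\chi:=S(\chi)$ in case (a), and $K_\chi:=S(\chi)\cup\{\chi=0\}$ in case (b). Then $k_\chi\ge\alpha+c$ outside $K_\chi$.

\begin{lemma}\label{lem:small}
Let $(\chi,u)\in\cA$ and $\delta:=E_\e(\chi,u)^{1/2}\le1$. Then:
\begin{itemize}
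\item[(i)] $|D\chi|(\R^N)\le\delta^2/\e$ and $|Dw|(\overline\Omega)\le C$. In case {\rm(b)}, also $|\{\chi=0\}|\le C\delta$;
\item[(ii)] $|Dw|(\overline\Omega\setminus K_\chi)\le C\delta$;
\item[(iii)] if $s<N$, then $|D_Nw|(\R^N)\le C\delta$;
\item[(iv)] if $s=N$, then $Dv=P+P'$, where the measure $P$ is symmetric and positive semidefinite and $|P'|(\R^N)\le C\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{excess} and $(H_1)$ we have $\|\nabla w\|_{L^2(\Omega)}\le C\delta$. Also $\alpha\int_{S(w)}|[w]|\le F_\e\le C$. Together with \eqref{excess} and $(H_2)$, this gives (i) and (ii).

For unit vectors $\lambda$ and $\nu$,
\[
2\alpha(\alpha-\lambda\cdot\sigma\nu)=|\alpha\lambda-\sigma\nu|^2+\alpha^2-|\sigma\nu|^2.
\]
We apply this with $\lambda=[w]/|[w]|$. By \eqref{normal}, \eqref{excess}, and the Cauchy--Schwarz inequality,
\[
\int_{S(w)}\Big(\big|[w]-\alpha^{-1}|[w]|\,\sigma\nu\big|+|[w]|\sum_{j>s}|\nu_j|\Big)\,\de\HN\le C\delta.
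\]
If $s<N$, then $Ae_N=0$, and (iii) follows. If $s=N$, then $\sigma\nu=\alpha(\nu,0)$, and (iv) holds with
\[
P:=|[w]|\,\nu\otimes\nu\,\HN\llcorner S(w)+\nabla v\,\mathcal L^N\llcorner(\R^N\setminus\Omega).\qedhere
\]
\end{proof}

We call an open segment \emph{free} if $\chi$ is constant on it and, in case (b), equal to $1$. For a line $L$ in a coordinate direction, put
\[
\omega_L:=|D(w|_L)|\llcorner(\overline\Omega\setminus K_\chi).
\]
On almost every such line, free segments do not meet $K_\chi$. By \eqref{slicing} and Lemma \ref{lem:small}(ii),
\begin{equation}\label{free}
\int\omega_L(L)\,\de L\le C\delta,\qquad|D(w|_L)|(I\cap\overline\Omega)=\omega_L(I)\quad\text{for all free }I\subset L.
\end{equation}

The next lemma reduces the upper bounds to the construction of deformations.

\begin{lemma}\label{lem:film}
Let $(\chi_0,u)\in\cA$, with $\chi_0\equiv1$ in case {\rm(b)}. Suppose that $\nabla w\in L^2(\Omega)$ and that $[w]\cdot\sigma\nu=\alpha|[w]|$ on $S(w)$. Then, for every Borel set $J\subset S(w)\cap\Omega$,
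\[
\begin{split}
e_\e\le{}&C\int_\Omega|\nabla w|^2\,\de x+C\int_{S(w)\setminus(J\cup S(\chi_0))}|[w]|\,\de\HN\\
&+\e\big(|D\chi_0|(\R^N)+2\HN(J)\big).
\end{split}
\]
\end{lemma}

\begin{proof}
We may assume that $\HN(J)<\infty$ and $J\cap S(\chi_0)=\emptyset$. Let $\eta>0$. By rectifiability and Vitali's theorem, there is a finite union $\Gamma\subset\Omega$ of disjoint compact $C^1$ graphs over $(N-1)$-dimensional balls such that $\HN(\Gamma\triangle J)<\eta$.

Thicken each graph to a layer of thickness $t$, on one side if $\alpha=k_2$ and on both sides otherwise. Let $\chi:=1-\chi_0$ in these layers and $\chi:=\chi_0$ elsewhere. For almost every small $t$,
\[
|D\chi|(\R^N)\le|D\chi_0|(\R^N)+2\HN(J)+C\eta,
\]
and $k_\chi=\alpha$ on $J\cup S(\chi_0)$ except for a subset of measure at most $C\eta$. Insert $(\chi,u)$ in \eqref{excess}, and let first $t\to0$ and then $\eta\to0$.
\end{proof}

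For the rest of this section we assume the hypotheses of Theorem \ref{thm:main}. Then $v=\hat Ax$ outside $\Omega$. Fix a closed ball $\cB$ centred at the origin whose concentric half contains $\overline\Omega$ in its interior. For $\zeta\in\R^N$ set
\[
Q_\zeta(z):=\tfrac12z\cdot\hat Az-\zeta\cdot z.
\]
We say that $x\in\partial\Omega$ is \emph{$\eta$-minimal for $\zeta$} if
\[
Q_\zeta(x)\le Q_\zeta(z)+\eta\qquad\text{for all }z\in\cB\setminus\Omega.
\]
For $\eta\le1$ this implies $|\zeta|\le C$, as one sees by taking $z\in\partial\cB$ in the direction of $\zeta$. We denote by $v_\rho$ the convolution of $v$ with a standard radial mollifier of radius $\rho$.

\begin{lemma}\label{lem:minimal}
Let $\tau>0$ be small, let $\rho:=\tau^3$, and suppose that $\delta\le\tau^{3N+1}$. Then every $x\in\partial\Omega$ is $C\tau$-minimal for $v_\rho(x+tn(x))$, for all $t\in(0,2\tau)$.
\end{lemma}

\begin{proof}
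By Lemma \ref{lem:small}(iv), $\nabla v_\rho$ lies everywhere within $C\delta\rho^{-N}\le C\tau$ of a symmetric positive semidefinite matrix. Put
\[
\varphi(z):=\int_0^1v_\rho(\theta z)\cdot z\,\de\theta.
\]
The bound on the skew part of $\nabla v_\rho$ gives $|\nabla\varphi-v_\rho|\le C\tau$ in $\cB$. Integrating along segments and using the bound on the symmetric part, we obtain
\begin{equation}\label{subgrad}
\varphi(z')\ge\varphi(z)+v_\rho(z)\cdot(z'-z)-C\tau\qquad(z,z'\in\cB).
\end{equation}

On $O:=\{z\in\cB:\operatorname{dist}(z,\Omega)\ge\rho\}$ we have $v_\rho=\nabla Q_0$. Since $\partial\Omega$ is connected and of class $C^2$, any two points of $O$ are joined in $O$ by a path of length at most $C$. After adding a constant to $\varphi$, we thus have $|\varphi-Q_0|\le C\tau$ on $O$.

Let $\bar x:=x+tn(x)$ and $\zeta:=v_\rho(\bar x)$. Inequality \eqref{subgrad} at the point $x-\rho n(x)\in O$ gives $\varphi(\bar x)\ge Q_0(x)-C\tau$. Applied at $\bar x$, it then gives
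\[
Q_0(z)\ge Q_0(x)+\zeta\cdot(z-\bar x)-C\tau\qquad(z\in O).
\]
Choosing $z\in\partial\cB$ in the direction of $\zeta$ shows that $|\zeta|\le C$. The claim follows, because $|\bar x-x|\le2\tau$ and every point of $\cB\setminus\Omega$ is within $\rho$ of $O$.
\end{proof}

\begin{lemma}\label{lem:width}
Let $x_0\in\partial\Omega\setminus\Sigma$. There are a cube $D\subset\R^{N-1}$ centred at $0$, a $C^2$ chart $\psi\colon\overline D\to\partial\Omega$ with $\psi(0)=x_0$, and constants $\eta_0,C>0$ with the following property. Suppose that $x',x''\in D$ differ only in the first coordinate, that $\eta\le\eta_0$, and that $\psi(x')$ and $\psi(x'')$ are $\eta$-minimal for the same $\zeta$. Then $|x'-x''|\le C\sqrt\eta$.
\end{lemma}

\begin{proof}
The set $\mathcal Z$ of those $\zeta$ for which $x_0$ is $0$-minimal is compact and convex, and it contains $\hat Ax_0$. By the first-order condition,
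\[
\mathcal Z=\{\hat Ax_0+\theta n(x_0):0\le\theta\le\theta_*\}
\]
for some $\theta_*\ge0$. For $\zeta=\hat Ax_0+\theta n(x_0)$, the Hessian of $Q_\zeta|_{\partial\Omega}$ at $x_0$ is the form
\[
b_\theta(e):=e\cdot\hat Ae-\theta\,\mathrm{II}(e,e),
\]
where $\mathrm{II}$ is the second fundamental form with respect to $n$. This form is nonnegative for $0\le\theta\le\theta_*$.

Suppose that $b_{\theta_*}\equiv0$. Then $\theta_*>0$, and for the corresponding $\zeta$ the set $\{Q_\zeta<Q_\zeta(x_0)\}$ is an $A$-ellipsoid with $x_0$ on its boundary. It misses $\cB\setminus\Omega$, so it is contained in $\Omega$. Its second fundamental form at $x_0$ is $e\cdot\hat Ae/\theta_*=\mathrm{II}(e,e)$. This contradicts $x_0\notin\Sigma$.

Hence $b_{\theta_*}(e)>0$ for some unit tangent vector $e$. Since $b_0(e)>0$, we have $b_\theta(e)\ge2c$ for all $\theta\in[0,\theta_*]$. Choose a chart with $\partial_1\psi(0)=e$. If $D$ and $\eta_0$ are small and some point of $\psi(D)$ is $\eta_0$-minimal for $\zeta$, then $\zeta$ is close to $\mathcal Z$, by compactness. Therefore $\partial_1^2(Q_\zeta\circ\psi)\ge c$ on $D$. Testing $\eta$-minimality with the point $\psi(\frac{x'+x''}2)$ gives $c|x'-x''|^2/8\le\eta$.
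\end{proof}

\section{Proof of the main results}\label{sec:proof}

\subsection{Lower bound}

\subsubsection{Full rank}\label{sss:lbfull}
Assume the hypotheses of Theorem \ref{thm:main}. The key step is to show that, for $q>2$, most normal segments meet the interface between the depths $y^q$ and $y$.

\begin{proposition}\label{prop:cross}
Let $q>2$ and $0<a<b<1$. Let $(\chi_\e,u_\e)\in\cA$ satisfy $E_\e(\chi_\e,u_\e)\le\e|\log\e|$. Denote by $Z_\e(y)$ the set of $x\in\partial\Omega$ such that $t\mapsto\chi_\e(x+tn(x))$ has fewer than $\mm$ jumps in $(y^q,y)$. Then $\HN(Z_\e(y)\setminus\Sigma)\to0$ as $\e\to0$, uniformly for
\[
\exp(-|\log\e|^b)\le y\le\exp(-|\log\e|^a).
\]
\end{proposition}

\begin{proof}
We drop the index $\e$. Uniformly in the given range, we have $y\to0$ and
\begin{equation}\label{scales}
\delta=o(y^\beta),\qquad|D\chi|(\R^N)=o(y^{-\beta})\qquad\text{for every }\beta>0.
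\end{equation}
The set $\partial\Omega\setminus\Sigma$ has finite measure and is covered by countably many charts from Lemma \ref{lem:width}. It therefore suffices to show that $Z:=\psi^{-1}(Z_\e(y))\subset D$ has measure $o(1)$ for one such chart.

We use the coordinates $(x',t)\mapsto\psi(x')+tn(\psi(x'))$. Lines in the $t$ direction are called vertical, and lines in the $x'_1$ direction horizontal. Put
\[
\tau:=y^q,\qquad\rho:=\tau^3,\qquad\gamma:=(q-2)/4.
\]
Divide the $x_1'$-edge of $D$ into equal parts of length $h$ comparable to $y^{1+\gamma}$. This divides each horizontal line into intervals of length $h$.

\smallskip
\emph{Step 1: choice of two levels.} We have $\|v-v_\rho\|_{L^1(\Omega)}\le C\rho$ by Lemma \ref{lem:small}(i). Hence we can choose $t_1\in(\tau,2\tau)$ with
\[
\int_D|v-v_\rho|(x',t_1)\,\de x'\le C\tau^2.
\]
By \eqref{slicing} and \eqref{free}, we can choose $t_2\in(y/2,y)$ with
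\[
\int\#(S(\chi)\cap L)\,\de L\le\frac Cy|D\chi|(\R^N),\qquad\int\omega_L(L)\,\de L\le\frac{C\delta}y.
\]
Here the integrals run over the horizontal lines at level $t_2$; for $N=2$ there is just one such line. In case (b) we can also ensure that the sets $\{\chi(\cdot,t_i)=0\}$ have measure at most $C\delta/\tau$. Both levels are chosen outside the null sets where the slicing properties fail.

\smallskip
\emph{Step 2: exceptional points.} We discard a null set and every $x'\in D$ for which one of the following holds:
\begin{enumerate}
\item $|v-v_\rho|(x',t_1)>\tau$;
\item $\omega_L(L)>\tau$ for the vertical or the horizontal line $L$ through $(x',t_2)$;
\item $\chi(\cdot,t_2)$ jumps in the interval of length $h$ that contains $x'$;
\item we are in case (b), and $\chi$ vanishes at $(x',t_1)$ or at $(x',t_2)$.
\end{enumerate}
The discarded set has measure at most
\[
C\Big(\tau+\frac\delta{y\tau}+\frac hy|D\chi|(\R^N)\Big),
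\]
which is $o(1)$ by \eqref{scales}.

\smallskip
\emph{Step 3: the remaining points.} Let $x'\in Z$ be a remaining point. Then the vertical segment from $(x',t_1)$ to $(x',t_2)$ is free. This is clear in case (a). In case (b), the number of jumps of $\chi$ on the segment is even and less than two.

Let $x''\in Z$ be another remaining point in the same interval. The horizontal segment from $(x',t_2)$ to $(x'',t_2)$ is also free. Following the three segments and using \eqref{free}, we get
\[
|v_\rho(x',t_1)-v_\rho(x'',t_1)|\le5\tau.
\]
By Lemma \ref{lem:minimal}, both $\psi(x')$ and $\psi(x'')$ are then $C\tau$-minimal for $\zeta:=v_\rho(x',t_1)$. Lemma \ref{lem:width} gives $|x'-x''|\le C\sqrt\tau$.

So the remaining points of $Z$ fill at most a fraction $C\sqrt\tau/h\le Cy^\gamma$ of each interval, and the proof is complete.
\end{proof}

Let $(\chi_\e,u_\e)$ be as in the proposition, and let $U\subset\partial\Omega$ be a Borel set. On $\{0<\dd<y\}$ the differential of $\pi$ has norm at most $1+Cy$. The area formula for $\pi|_{S(\chi_\e)}$ thus gives, uniformly in $y$,
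\[
|D\chi_\e|\big(\{x+tn(x):x\in U,\ y^q<t<y\}\big)\ge\mm\,\HN(U\setminus\Sigma)-o(1).
\]
We apply this with
\[
y=\exp(-q^j|\log\e|^a),\qquad0\le j<\Big\lfloor(b-a)\frac{\log|\log\e|}{\log q}\Big\rfloor.
\]
The corresponding layers are disjoint and contained in $\Lambda_\e(U;a,b)$. Summing over $j$, and letting first $\e\to0$ and then $q\to2$, we find
\begin{equation}\label{local}
\liminf_{\e\to0}\frac{|D\chi_\e|(\Lambda_\e(U;a,b))}{\log|\log\e|}\ge\frac{\mm}{\log2}(b-a)\,\HN(U\setminus\Sigma).
\end{equation}

For the ellipsoid we need a simpler variant:
\begin{equation}\label{onelayer}
E_\e(\chi_\e,u_\e)\le C\e\quad\Longrightarrow\quad\liminf_{\e\to0}|D\chi_\e|(\R^N)\ge\mm\,\HN(\partial\Omega).
\end{equation}
To prove it, take any chart, and let $y:=\e^{1/10}$, $\tau:=y^3$, and $h$ be comparable to $y^2$. Then $\delta\le Cy^5$. Let $Z$ be the set of $x'$ for which $\chi(x',\cdot)$ has fewer than $\mm$ jumps in $(-y,y)$. Choose $t_2$ as in Step 1, and discard points as in Step 2, omitting the conditions at level $t_1$. The discarded set has measure at most $Cy$.

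Since $\chi=1$ for $t<0$, the vertical segment $-y<t<t_2$ is free for each remaining $x'\in Z$. Therefore $|v(x',t_2)-\hat A\psi(x')|\le\tau$. Two such points in the same interval satisfy $|\hat A(\psi(x')-\psi(x''))|\le3\tau$, so they are at distance at most $C\tau$. Hence $Z$ has measure at most $Cy$, and the area formula gives \eqref{onelayer}.

\subsubsection{Deficient rank}\label{sss:lbdef}
Let $1\le r<N$ and $(\chi,u)\in\cA$. Write $E:=E_\e(\chi,u)=\delta^2$. We may assume that $\delta$ is smaller than a fixed constant. Fix a cube $U_0\subset\subset\Omega$. For a small constant $c_0$, set
\[
\ell:=\frac{c_0}{1+|D\chi|(\R^N)},\qquad f:=w_1-a_1x_1,\qquad\bar f(x):=\frac1\ell\int_0^\ell f(x+te_1)\,\de t.
\]
For $x\in U_0$, let $I_x\subset\Omega$ be the segment from $x$ to $x+2\ell e_1$. It is free except for $x$ in a set of measure at most
\[
2\ell|D\chi|(\R^N)+C\delta\le|U_0|/2.
\]
If $I_x$ is free, then $|\bar f(x+\ell e_1)-\bar f(x)|\ge a_1\ell-\omega_L(I_x)$, where $L$ is the line containing $I_x$. Integrating in $x$ and using \eqref{free}, we obtain
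\begin{equation}\label{fbar}
2\|\bar f\|_{L^1}\ge\tfrac12a_1|U_0|\,\ell-C\ell\delta\ge c\ell.
\end{equation}

If $s<N$, Lemma \ref{lem:small}(iii) gives $\|\bar f\|_{L^1}\le\|f\|_{L^1}\le C\delta$. Hence $\delta\ge c\ell$.

If $s=N$, then $w_N$ has compact support, so $D_Nw_N(\R^N)=0$. By Lemma \ref{lem:small}(iv), the negative part of $D_Nw_N$ has mass at most $C\delta$. Therefore $|D_Nw_N|(\R^N)\le C\delta$ and $\|w_N\|_{L^1}\le C\delta$. The same lemma gives $|D_Nf-D_1w_N|(\R^N)\le C\delta$. Averaging in the direction $e_1$, we get
\[
\|\bar f\|_{L^1}\le C|D_N\bar f|(\R^N)\le\frac C\ell\|w_N\|_{L^1}+C\delta\le\frac{C\delta}\ell.
\]
With \eqref{fbar} this yields $\delta\ge c\ell^2$.

In both cases $E\ge c(1+E/\e)^{-m}$, with $m=2$ if $s<N$ and $m=4$ if $s=N$. For small $\e$ this implies $E\ge c\e^{m/(m+1)}$.

\subsection{Upper bound}

\subsubsection{Full rank}\label{sss:ubfull}
Assume the hypotheses of Theorem \ref{thm:main}, and suppose first that $\hat A=I$. The grains will be the cells of the power diagram \cite{Au} of a family of balls in $\Omega$.

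Fix $\gamma\in(0,1/4)$, and put $q:=2-2\gamma$. Constants may now depend on $\gamma$. Starting from a small $\ell_1$, independent of $\e$, define
\[
\ell_{k+1}:=\ell_k^{\,q},\qquad R_k:=\ell_k^{\,\gamma},\qquad y_k:=\ell_k^2/R_k.
\]
We take $\ell_1$ so small that $2R_1$ is less than the width of the tubular neighbourhood of $\partial\Omega$ and that, for all $k\ge1$,
\[
R_{k+1}\le R_k/2,\qquad8y_{k+1}<y_k,\qquad8y_k\le\min\{\ell_k,R_{k+1}\}.
\]
Let $K$ be the first index with $y_K\le\e$. Then
\begin{equation}\label{K}
K=\frac{\log|\log\e|}{\log q}+O(1).
\end{equation}

\emph{Step 1: the potential.} For $1\le k\le K$, let $X_k$ be a maximal $\ell_k$-separated subset of $\partial\Omega$. Define
\[
f_{k,z}(x):=R_k\,n(z)\cdot(x-z)-\tfrac12|x-z|^2-\ell_k^2,\qquad f_k:=\max_{z\in X_k}f_{k,z}.
\]
The set $\{f_{k,z}>0\}$ is a ball with centre $z+R_kn(z)$ and radius less than $R_k$. It is compactly contained in $\{0<\dd<2R_k\}$.

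Cover $\{\dd\ge R_1\}$ by finitely many open balls $B(p_i,\varrho_i)$ compactly contained in $\{\dd>R_1/2\}$. Set
\[
f_0(x):=\max_i\tfrac12\big(\varrho_i^2-|x-p_i|^2\big),\qquad f_{K+1}:=0,
\]
and
\[
\varphi(x):=\tfrac12|x|^2+\max_{0\le k\le K+1}f_k(x),\qquad w:=(\nabla\varphi,0).
\]
Then $w=Ax$ outside a compact subset of $\Omega$. By Lemma \ref{lem:max}, $[w]\cdot\sigma\nu=\alpha|[w]|$ on $S(w)$. Wherever the maximum is positive, $\varphi$ is piecewise affine and $\nabla w=0$.

\smallskip
\emph{Step 2: the layers.} Let $x\in\Omega$ with $t:=\dd(x)\le2R_1$. By \eqref{C2},
\[
f_{k,z}(x)=R_kt-\tfrac12t^2-\ell_k^2-\big(\tfrac12+O(R_1)\big)|\pi(x)-z|^2.
\]
For small $\ell_1$ the last coefficient lies between $1/4$ and $1$. Some $z\in X_k$ is within $\ell_k$ of $\pi(x)$, so
\begin{equation}\label{fk}
R_kt-2\ell_k^2\le f_k(x)+\tfrac12t^2\le R_kt-\ell_k^2,
\end{equation}
and
\begin{equation}\label{active}
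f_k(x)=f_{k,z}(x)\quad\Longrightarrow\quad|\pi(x)-z|\le2\ell_k.
\end{equation}
For $1\le k\le K$, it follows from \eqref{fk} that
\begin{itemize}
\item[-] $f_k<0$ if $t\le y_k$;
\item[-] $f_k>0$ if $8y_k\le t\le R_k$;
\item[-] $f_k>f_j$ if $t\ge8y_k$ and $k<j\le K$.
\end{itemize}
Consequently,
\[
\max_jf_j=\begin{cases}
\max\{f_0,f_1\}&\text{on }\{\dd>8y_1\},\\
\max\{f_k,f_{k+1}\}&\text{on }\{y_k\le\dd\le8y_k\},\quad1\le k\le K,\\
f_k&\text{on }\{8y_k<\dd<y_{k-1}\},\quad2\le k\le K,\\
0&\text{on }\{\dd<y_K\}.
\end{cases}
\]
The maximum is positive on $\{\dd\ge8y_K\}$. Hence $\int_\Omega|\nabla w|^2\le Cy_K\le C\e$.

\smallskip
\emph{Step 3: cracks between the layers.} In $\{y_k\le\dd\le8y_k\}$, property \eqref{active} gives
\[
\nabla(f_k-f_{k+1})=(R_k-R_{k+1})\,n\circ\pi+O(\ell_k)\qquad\text{a.e.},
\]
where $R_{K+1}$ is to be read as $0$. Moreover, $f_k-f_{k+1}$ is negative for $\dd=y_k$ and positive for $\dd=8y_k$. Its zero set $\Gamma_k$ in this region is therefore a normal graph over $\partial\Omega$, with height at most $8y_k$ and Lipschitz constant at most $C\ell_k/R_k$. Thus
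\begin{equation}\label{Gamma}
\HN(\Gamma_k)\le\HN(\partial\Omega)+C\ell_k^{1-\gamma}.
\end{equation}

\emph{Step 4: cracks inside the layers.} Let $J':=S(w)\setminus\bigcup_k\Gamma_k$. The part of $J'$ produced by $f_0$ and $f_1$ lies in a fixed finite union of hyperplanes. The rest consists of walls on which $f_k=f_{k,z}=f_{k,z'}$, with $2\le k\le K$, $z\ne z'$, and $\dd\le8y_{k-1}$.

By \eqref{active} we have $|z-z'|\le4\ell_k$, so there are at most $C\ell_k^{1-N}$ such walls. Note that $\ell_k^2\le y_{k-1}=\ell_k\ell_{k-1}^\gamma$. By \eqref{active} and \eqref{C2}, each wall is contained in the flat region
\[
\{|x-z|\le C\ell_k,\ |n(z)\cdot(x-z)|\le Cy_{k-1}\}.
\]
It also lies in a hyperplane with normal $z-z'+R_k(n(z)-n(z'))$, and this vector is almost orthogonal to $n(z)$ by \eqref{C2}. So each wall has area at most $C\ell_k^{N-2}y_{k-1}$, and
\[
\HN(J')\le C+C\sum_{k\ge2}\frac{y_{k-1}}{\ell_k}=C+C\sum_{k\ge1}\ell_k^\gamma\le C.
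\]

\emph{Step 5: conclusion.} For general $\hat A$, we carry out Steps 1--4 in $\hat A^{1/2}\Omega$ and use the potential $\varphi(\hat A^{1/2}x)$. Its gradient is $\hat Ax$ outside $\Omega$, and Lemma \ref{lem:max} still applies. The bounds on $\int_\Omega|\nabla w|^2$ and $\HN(J')$ change by constant factors. Estimate \eqref{Gamma} remains valid after the linear change of variables, because $\Gamma_k$ is the image of the boundary under a map that differs from the identity by $O(\ell_k^{1-\gamma})$ in the Lipschitz norm.

In case (a), let $\chi_0$ equal $1$ outside $\Omega$ and switch its value across each $\Gamma_k$, and take $J:=J'$. In case (b), take $\chi_0\equiv1$ and $J:=S(w)$. In both cases Lemma \ref{lem:film} gives
\[
e_\e\le\e\big(\mm K\,\HN(\partial\Omega)+C\big).
\]
We use \eqref{K} and let first $\e\to0$ and then $\gamma\to0$. The result is
\begin{equation}\label{upper}
\limsup_{\e\to0}\frac{e_\e}{\e\log|\log\e|}\le\frac{\mm}{\log2}\HN(\partial\Omega).
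\end{equation}

\subsubsection{The exponent $2/3$}\label{sss:ub23}
This construction works for every $M$. Let
\[
h_k:=2^{-k}\operatorname{diam}\Omega,\qquad\ell_k:=\e^{1/3}h_k^{2/3},
\]
and let $K$ be the last index with $h_K\ge\e$. Let $\eta_k$ be the continuous piecewise affine function with nodes $h_j$, $j\in\mathbb Z$, that equals $1$ at $h_k$ and $0$ at the other nodes. Then $\sum_{k=0}^K\eta_k=1$ on $[h_K,h_0]$.

Let $g_{j,k}$ be an $\ell_k$-periodic sawtooth function with mean zero, slope $-1$, and one upward jump per period. Set
\[
w_j(x):=a_j\Big(x_j+\sum_{k=0}^K\eta_k(\dd(x))\,g_{j,k}(x_j)\Big)\quad(j\le r),\qquad w_j:=0\quad(j>r).
\]
Across a plane with normal $e_j$, the jump of $w$ is a nonnegative multiple of $e_j$. Hence $[w]\cdot\sigma\nu=\alpha|[w]|$ by \eqref{normal}.

By Fubini's theorem we can translate $g_{j,k}$ so that its jump planes meet $\{0<\dd<2h_k\}$ in a set of area at most $Ch_k/\ell_k$. Lemma \ref{lem:film} with $\chi_0\equiv1$ and $J=S(w)$ gives
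\[
e_\e\le Ch_K+C\sum_{k=0}^K\Big(\frac{\ell_k^2}{h_k}+\e\frac{h_k}{\ell_k}\Big)\le C\e+C\e^{2/3}\sum_{k\ge0}h_k^{1/3}\le C\e^{2/3}.
\]

\subsubsection{The exponent $4/5$}\label{sss:ub45}
Let $s=N$. We now take
\[
h_k:=2^{-5k/4}\operatorname{diam}\Omega,\qquad\ell_k:=\e^{1/5}h_k^{4/5}=2^{-k}\ell_0.
\]
Choose smooth functions $\eta_k\colon\R^N\to[0,1]$ with $\eta_k=0$ on $\{\dd\le h_k/2\}$, $\eta_k=1$ on $\{\dd\ge h_k\}$, and $|\nabla^m\eta_k|\le Ch_k^{-m}$ for $m=1,2$. Let $K$ be the last index with $h_K\ge C_1\e$. Since $\ell_k/h_k=(\e/h_k)^{1/5}$, we can fix $C_1$ so large that $\ell_k|\nabla\eta_k|\le1/2$ for all $k\le K$.

Put $b_k:=\sum_{1\le i\le k}\ell_i^2\eta_i$, with $b_0:=0$. For $p\in\ell_K\mathbb Z$, let $k(p)$ be the least $k\ge0$ with $p\in\ell_k\mathbb Z$. For $j\le r$ define
\[
\psi_j(x):=\max\Big\{-b_{K+1}(x),\ \max_{p\in\ell_K\mathbb Z}\big(-\tfrac12(x_j-p)^2-b_{k(p)}(x)\big)\Big\},
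\]
and
\[
\varphi_j:=\tfrac12x_j^2+\psi_j,\qquad w:=\Big(\sum_{j\le r}a_j\nabla\varphi_j,0\Big).
\]
The functions $\psi_j$ have compact support in $\Omega$, so $w=Ax$ outside $\Omega$. By Lemma \ref{lem:max}, $[w]\cdot\sigma\nu=\alpha|[w]|$.

Consider the layer $T_k:=\{h_{k+1}\le\dd<h_k\}$, where $0\le k\le K$. At each point of $T_k$, some $p\in\ell_k\mathbb Z$ gives a value of at least $-\ell_{k+1}^2/2-b_k$. The term $-b_{K+1}$ and the terms with $k(p)>k$ are at most $-\ell_{k+1}^2-b_k$ there. So only $p\in\ell_k\mathbb Z$ can realize the maximum. Moreover, $b_i=0$ on $T_k$ for $i<k$.

It follows that on $T_k$ the gradient $\nabla\varphi_j$ equals $pe_j$ or $pe_j-\ell_k^2\nabla\eta_k$, the choice being determined by $p\in\ell_k\mathbb Z$. Hence
\begin{equation}\label{layer}
|\nabla w|\le C\ell_k^2/h_k^2\quad\text{on }T_k,\qquad|[\nabla\varphi_j]|\ge\ell_k/2\quad\text{on }T_k\cap S(\nabla\varphi_j).
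\end{equation}
On $\{\dd<h_{K+1}\}$ we have $|\nabla w|\le C$.

To estimate the area of the cracks, we use the measure $\Delta\psi_j$. Its singular part is $|[\nabla\varphi_j]|\,\HN\llcorner S(\nabla\varphi_j)$, and its absolutely continuous part has bounded density. Take a smooth function $\theta$ with values in $[0,1]$ such that $\theta=1$ on $\{\dd\le h_k\}$, $\theta=0$ on $\{\dd\ge2h_k\}$, and $|\Delta\theta|\le Ch_k^{-2}$. On $\{\dd\le2h_k\}$ we have $b_i=0$ for $i=\max\{k-2,0\}$, and therefore $|\psi_j|\le C\ell_k^2$. Testing $\Delta\psi_j$ with $\theta$ gives
\[
\int_{S(\nabla\varphi_j)\cap\{\dd\le h_k\}}|[\nabla\varphi_j]|\,\de\HN\le\int\psi_j\,\Delta\theta\,\de x+Ch_k\le Ch_k.
\]
By \eqref{layer}, $\HN(S(w)\cap T_k)\le Ch_k/\ell_k$. Lemma \ref{lem:film} with $\chi_0\equiv1$ and $J=S(w)\cap\{\dd\ge h_{K+1}\}$ now yields
\[
e_\e\le Ch_K+C\sum_{k=0}^K\Big(\frac{\ell_k^4}{h_k^3}+\e\frac{h_k}{\ell_k}\Big)\le C\e+C\e^{4/5}\sum_{k\ge0}h_k^{1/5}\le C\e^{4/5}.
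\]

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) The upper bound is \eqref{upper}. Choose $(\chi_\e,u_\e)\in\cA$ with $E_\e(\chi_\e,u_\e)\le e_\e+\e$. By \eqref{upper}, these pairs satisfy the hypothesis of Proposition \ref{prop:cross} for small $\e$. Since $E_\e\ge\e|D\chi_\e|(\R^N)$, the lower bound follows from \eqref{local} with $U=\partial\Omega$, $a\to0$, and $b\to1$.

(ii) Let $p$ be the centre of $\Omega$, and let $\Omega'\subset\subset\Omega$ be a concentric $A$-ellipsoid. Put $w:=Ap$ in $\Omega'$ and $w:=Ax$ elsewhere. The jump $A(x-p)=(\hat A(x-p),0)$ is a positive multiple of $(\nu,0)$, where $\nu$ is the outer normal of $\Omega'$. Apply Lemma \ref{lem:film} with $\chi_0=1-\mathbf 1_{\Omega'}$ and $J=\emptyset$ in case (a), and with $J=\partial\Omega'$ in case (b). Letting $\Omega'$ increase to $\Omega$, we get $e_\e\le\mm\e\,\HN(\partial\Omega)$. The matching lower bound follows from \eqref{onelayer}.

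(iii) After a linear change of variables, $A$-ellipsoids are balls. Suppose that $\HN(\Sigma)>0$.

If $N\ge3$, every point of $\Sigma$ is umbilic. By analyticity and connectedness, every point of $\partial\Omega$ is then umbilic. Being compact, $\partial\Omega$ is a sphere.

If $N=2$, the osculating circle at a point of $\Sigma$ does not cross $\partial\Omega$, so the derivative of the curvature vanishes there. By analyticity the curvature is constant, and $\partial\Omega$ is a circle.

In both cases $\Omega$ is an $A$-ellipsoid.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:structure}]
The lower bound is \eqref{local}. For the upper bound, let $0<a'<a$ and $b<b'<1$. The sets
\[
\Lambda_\e(\partial\Omega\setminus U;a,b),\qquad\Lambda_\e(\partial\Omega;a',a),\qquad\Lambda_\e(\partial\Omega;b,b')
\]
are disjoint from each other and from $\Lambda_\e(U;a,b)$. By \eqref{upper},
\[
\limsup_{\e\to0}\frac{|D\chi_\e|(\R^N)}{\log|\log\e|}\le\frac{\mm}{\log2}\HN(\partial\Omega).
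\]
Subtract \eqref{local} for the three sets, and let $a'\to0$ and $b'\to1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
We have $e_\e\ge0$ by \eqref{excess}. If $r=0$, the pair $\chi\equiv1$, $u=Mx$ has zero excess. The lower bounds were proved in Subsection \ref{sss:lbdef}, and the upper bounds in Subsections \ref{sss:ub23} and \ref{sss:ub45}.
\end{proof}

\end{document}
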